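\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=32mm,right=32mm,top=30mm,bottom=25mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Adaptive or Accelerated: The Price of Learning a Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient methods aim to perform as well as the best preconditioner in some class without being told which one it is. We determine how far this is possible in smooth strongly convex minimization. Let $\kappa$ be the condition number of the objective under its best diagonal rescaling. When the rescaling is known, $O(\sqrt{\kappa}\log(1/\eps))$ gradients suffice. We prove that when it is unknown, every randomized algorithm needs $\Omega(\kappa\log(1/\eps))$ queries, in dimension polynomial in $\kappa/\eps$, even with exact Hessians and unlimited computation. A gradient method with linear memory and linear time per query matches this bound up to logarithmic factors, which removes the polynomial dependence on the dimension from earlier guarantees. Thus learning the preconditioner costs precisely what acceleration gains. Given Hessians, the same is true of every class between the diagonal and the full matrices. Quadratics escape the lower bound: for them we give a method that uses $\tilde O(k+\sqrt{\kappa})$ gradients, where $\kappa$ is now the condition number under the best diagonal-plus-rank-$k$ preconditioner.
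\end{abstract}

\section{Introduction}
\label{sec:intro}

The speed of a gradient method depends on the coordinates in which it runs, and good coordinates are rarely known in advance. AdaGrad \citep{duchi,mcmahan} learns them from the gradients, and it is judged against the best preconditioner in hindsight. Its diagonal version is cheap and its full-matrix version is expensive. CompAdaGrad \citep{mehta} lies between the two, with a full matrix on a $k$-dimensional subspace and a diagonal matrix on the complement. Kronecker products \citep{gupta} and sketches \citep{feinberg} offer other compromises. All of these methods share a hope: once a class of preconditioners is cheap enough to use, finding a good member of it should cost little extra.

Smooth strongly convex minimization is a natural place to test this hope, because there the value of a preconditioner is known exactly. If a known preconditioner gives $f:\real^n\to\real$ condition number $\kappa$, then gradient descent takes $O(\kappa\log(1/\eps))$ steps. Accelerated gradient descent takes $O(\sqrt\kappa\log(1/\eps))$ steps, which is optimal \citep{nemirovski,nesterov}. For an unknown diagonal preconditioner, the multidimensional backtracking method of \citet{kunstner} takes $O(\sqrt n\,\kappa\log(1/\eps))$ steps and a further $\tilde O(n)$ rejected steps. The online scaling method of \citet{gao} approaches the rate $O(\kappa\log(1/\eps))$ as $\eps\to0$, after a transient whose bound can grow polynomially with the dimension and the unscaled condition number.

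These results leave two questions. Can the polynomial dependence on $n$ be removed? And can an adaptive method then be accelerated, so that it does as well as a method that knew the preconditioner? We show that the answer to the first is yes and the answer to the second is no. Up to logarithmic factors, the numbers of gradients that are necessary and sufficient in high dimension are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Diagonal known & Diagonal unknown\\
\midrule
Smooth strongly convex & $\sqrt\kappa$ & $\kappa$ \quad (Theorems \ref{thm:lower} and \ref{thm:upper})\\
Quadratic & $\sqrt\kappa$ & $\sqrt\kappa$ \quad (Theorem \ref{thm:quadratic})\\
\bottomrule
\end{tabular}
\end{center}

The main result is the lower bound. Three of its features deserve mention.
\begin{enumerate}
\item It places no restriction on the algorithm. It covers diagonal, compressed and full-matrix adaptive methods with any form of momentum, as well as quasi-Newton and Newton methods.
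\item It is a price of adaptivity alone. Each hard function can be minimized with $O(\sqrt\kappa\log(1/\eps))$ gradients by a method that is told which of two step sizes to use on each coordinate.
\item It separates quadratics from general smooth functions. In the classical theory, quadratics are already worst-case instances. With an unknown preconditioner they are quadratically easier.
\end{enumerate}

Section \ref{sec:setting} sets up the problem and reviews what is known. Section \ref{sec:bounds} states the bounds and explains the hard instance. Section \ref{sec:computations} presents the two algorithms. All proofs are in Appendix \ref{app:proofs}.

\section{Preconditioners: The Known and the Unknown}
\label{sec:setting}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $a_+=\max\{a,0\}$. The statement $M\preceq\nabla^2f\preceq M'$ means that $\nabla f$ is locally Lipschitz and that both inequalities hold almost everywhere. Equivalently, $f$ is $1$-strongly convex in $\|\cdot\|_M$ and $1$-smooth in $\|\cdot\|_{M'}$. The notation $\tilde O$ hides polylogarithmic factors. We count operations in exact real arithmetic.

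Let $\F(n,\kappa,\Lambda)$ be the set of $f:\real^n\to\real$ for which some diagonal matrix $D$ satisfies
\begin{equation}\label{eqn:class}
D\preceq\nabla^2f\preceq\kappa D\qquad\text{and}\qquad I\preceq D\preceq\Lambda I .
\end{equation}
The parameter $\Lambda\geq2$ is a crude bound on the range of scales. It enters our upper bounds only through logarithms.

\paragraph{The optimization game.}
Nature fixes $f\in\F(n,\kappa,\Lambda)$. Learner knows $n$, $\kappa$ and $\Lambda$, but not $D$, and may randomize.
\begin{quote}
In each round:
\begin{enumerate}
\item[(1)] Learner queries any point $x\in\real^n$.
\item[(2)] An oracle returns information about $f$ at $x$.
\end{enumerate}
\end{quote}
Learner's goal is to output an \emph{$\eps$-solution}, that is, a point $\hat x$ with
\[
f(\hat x)-\min f\leq\eps\,\bigl(f(0)-\min f\bigr).
\]
An oracle is \emph{local} if it gives the same answer at $x$ for any two functions that agree in a neighborhood of $x$. For example, it may return the value and all derivatives that exist at $x$.

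\paragraph{Known preconditioners.}
Our benchmark is Nesterov's method run in the norm $\|\cdot\|_M$. The following is Theorem 10.42 of \citet{beck}, with the initial distance bounded by strong convexity.

\begin{theorem}[Nesterov]\label{thm:nesterov}
Suppose that $M\succ0$ and $M/Q\preceq\nabla^2f\preceq M$. Let $x_0=v_0=0$ and
\[
x_{t+1}=v_t-M^{-1}\nabla f(v_t),\qquad v_{t+1}=x_{t+1}+\frac{\sqrt Q-1}{\sqrt Q+1}(x_{t+1}-x_t).
\]
Then $f(x_t)-\min f\leq2(1-Q^{-1/2})^t\,(f(0)-\min f)$.
\end{theorem}

\paragraph{Unknown preconditioners.}
Accelerated versions of diagonal AdaGrad exist \citep{ene}. Their bounds involve the $\ell_\infty$ diameter of a given domain and the sum of the coordinatewise smoothness constants, so they are not invariant under diagonal rescaling and give no rate in terms of $\kappa$. For a quadratic with Hessian $A$, \citet{jambulapati} show that the Jacobi preconditioner $\diag(A)$ achieves condition number at most $\kappa^2$, and that this is tight for Jacobi. They also compute a near-optimal diagonal preconditioner at the cost of $\tilde O(\kappa^{3/2})$ matrix-vector products. Neither route solves the problem with $\tilde O(\sqrt\kappa)$ products.

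\section{Complexity Bounds}
\label{sec:bounds}

If $D$ were known, Theorem \ref{thm:nesterov} with $M=\kappa D$ would give an $\eps$-solution after $\lceil\sqrt\kappa\log(2/\eps)\rceil$ gradients. Without $D$, the square root is lost.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\geq1000$, $0<\eps\leq1/20$ and $n\geq(\kappa/\eps)^C$. There is a distribution on $\F(n,\kappa,\kappa)$ under which every randomized algorithm that makes at most
\[
c\,\kappa\log(1/\eps)
\]
queries to a local oracle outputs an $\eps$-solution with probability at most $1/n$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Since the dimension is polynomial, the theorem excludes every bound of the form $\kappa^{1-a}(n\Lambda/\eps)^{o(1)}$ with $a>0$. The exponent $1$ is attainable with gradients alone.

\begin{theorem}\label{thm:upper}
Let $\eps,\rho\in(0,1/2]$. For every $f\in\F(n,\kappa,\Lambda)$, the algorithm of Section \ref{sec:smooth} outputs an $\eps$-solution with probability at least $1-\rho$ after
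\[
O\Bigl(\kappa\log\Lambda\,\log\frac{n\log(2\Lambda)}{\rho}\Bigr)+\bigl\lceil3\kappa\log(2/\eps)\bigr\rceil
\]
gradient queries. It stores $O(n)$ numbers and uses $O(n)$ operations per query.
\end{theorem}

With second derivatives the bounds agree up to a constant factor, and they do so for every class between the diagonal and the full matrices.

\begin{corollary}\label{cor:classes}
Let $\kappa,\eps,n$ be as in Theorem \ref{thm:lower}, and let $\mathcal M$ be any set of positive definite matrices that contains the diagonal ones. Consider all $f$ with $M\preceq\nabla^2f\preceq\kappa M$ for some unknown $M\in\mathcal M$. With an oracle for values, gradients and Hessians, the randomized query complexity of finding an $\eps$-solution with probability $2/3$ is $\Theta(\kappa\log(1/\eps))$.
\end{corollary}

For quadratics, adaptivity costs only logarithmic factors. This remains true when the diagonal is supplemented by a full matrix on a $k$-dimensional subspace, in the spirit of CompAdaGrad, and both are chosen in hindsight.

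\begin{theorem}\label{thm:quadratic}
Let $\eps,\rho\in(0,1/2]$, $2\leq\kappa\leq\Lambda$ and $0\leq k\leq n$. Let $f(x)=\frac12x^\top Ax-b^\top x$ with $A\preceq\Lambda I$. Suppose that $M\preceq A\preceq\kappa M$ for some unknown $M=D+WW^\top$, where $D\succeq I$ is diagonal and $W\in\real^{n\times k}$. Given these parameters, the algorithm of Section \ref{sec:quadratic} outputs an $\eps$-solution with probability at least $1-\rho$ after
\[
\bigl(k+\sqrt\kappa\log(1/\eps)\bigr)\cdot\mathrm{polylog}(n\Lambda/\rho)
\]
gradient queries. It stores $O(n)$ numbers and uses $O(n)$ operations per query.
\end{theorem}

Neither term can be dropped, by the randomized lower bounds for quadratics of \citet{simchowitz} and \citet{braverman}.

\paragraph{The hard instance.}
We start from Nesterov's chain, the quadratic form $m^2\sum_t(y_t-y_{t-1})^2+m^{-2}\sum_ty_t^2$, with $m$ of order $\sqrt\kappa$. When one end is pulled, the minimizer decays over $m^2$ sites. An algorithm that discovers one site per query therefore needs about $m^2$ queries. On the other hand, as in multigrid methods, vectors that vary slowly over $m$ sites have curvature between about $m^{-2}$ and $1$, while oscillating vectors have curvature between about $1$ and $m^2$. Giving these two kinds of vectors different step sizes brings the condition number down to $O(m^2)$.

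The first difficulty is to make this preconditioner diagonal while keeping the chain hidden. The usual random rotation hides the chain but destroys diagonality. We put $y=U^\top x$, where each row of $U$ lists the increments of a \emph{martingale} that climbs smoothly until it crashes to zero. The rare rows that never crash carry the slowly varying vectors, and the other rows carry the oscillating ones. By the martingale property, the columns seen so far do not help Learner find a vector correlated with a later column.

The second difficulty is that the function must not depend at all, near the queries, on sites that Learner has not reached. Theorem \ref{thm:quadratic} shows that some such nonlinearity is necessary. We use flat regions, an idea of \citet{woodworth}. Cutting a link of the chain in the usual way would create a non-smooth direction of low curvature and violate \eqref{eqn:class}. We avoid this by choosing links whose sum telescopes to leave a spring of stiffness $m$ wherever the active part of the chain ends. This stiffness is large enough for the lower bound in \eqref{eqn:class} and small enough for the upper bound.

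\section{Computations}
\label{sec:computations}

\subsection{Smooth strongly convex objectives}
\label{sec:smooth}

The diagonal of any average of Hessians lies between $D$ and $\kappa D$. This is the observation behind the analysis of Jacobi's preconditioner by \citet{jambulapati}. We estimate such a diagonal by random probing \citep{bekas}, using Gaussian integration by parts so that no continuity of the Hessian is needed. The probes are rescaled as the estimate improves, which keeps stiff coordinates from drowning out the others.

\begin{quote}
Set $p=(\Lambda,\dots,\Lambda)$ and $R=\lceil\log_2\Lambda\rceil$. Repeat $R$ times:
\begin{enumerate}
\item[(1)] Let $g(z)=\diag(p)^{-1/2}\,\nabla f(\diag(p)^{-1/2}z)$. A \emph{sample} is the vector $Y$ with entries $Y_i=z_i(g_i(z)-g_i(z'))$, for fresh independent $z,z'\sim N(0,I)$.
\item[(2)] Form $\lceil8\log(nR/\rho)\rceil$ averages, each of $\lceil224\kappa\rceil$ samples.
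\item[(3)] For each $i$, halve $p_i$ if more than half of the averages have $i$th entry at most $1/4$.
\end{enumerate}
Then run the method of Theorem \ref{thm:nesterov} with $M=\kappa\diag(p)$ and $Q=9\kappa^2$.
\end{quote}

\begin{lemma}\label{lem:probe}
With probability at least $1-\rho$, the final $p$ satisfies $D\preceq\diag(p)\preceq8\kappa D$.
\end{lemma}

The proof is in Appendix \ref{app:upper}. If $\kappa$ is unknown, one can run the algorithm with the guesses $1,2,4,\dots$ and keep the point of smallest value. This reaches an $\eps$-solution within a constant factor of the same number of queries.

\subsection{Quadratic objectives}
\label{sec:quadratic}

Here $\nabla f(v)-\nabla f(0)=Av$, so the same matrix can be applied repeatedly. We use this to minimize a spectral potential over the \emph{logarithm} of the preconditioner. The potential is convex in this variable, as \citet{sezginer} observed for the largest singular value. It is also smooth in the $\ell_\infty$ norm, so polylogarithmically many Frank--Wolfe steps suffice. As in \citet{jambulapati}, a slowly decreasing regularizer keeps all intermediate linear systems well conditioned.

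Let $q=\lceil\log_2(2n\Lambda)\rceil$, $R=\log(2\Lambda)$ and $\gamma=1/(20q^2R^2)$. For $w\in[0,R]^n$ and $\lambda>0$, define
\[
B=\diag(e^{-w/2})\,(A+\lambda I)\,\diag(e^{-w/2}),\qquad
g_-(x)=(2x)^{-2q},\qquad g_+(x)=\Bigl(\frac{x}{x+\kappa}\Bigr)^{2q}.
\]

\begin{quote}
Set $\lambda=\Lambda$ and $w=(\log\Lambda,\dots,\log\Lambda)$. While $\lambda>1$:
\begin{enumerate}
\item[(1)] Estimate the diagonals of $g_-(B)$ and $g_+(B)$ by averaging the entrywise squares of $(2B)^{-q}z$ and $(I-\kappa(B+\kappa I)^{-1})^qz$ over polylogarithmically many $z\sim N(0,I)$. Apply the inverses by conjugate gradients.
\item[(2)] Set $v_i=0$ if the $i$th estimate for $g_-$ exceeds that for $g_+$, and $v_i=R$ otherwise.
\item[(3)] Update $w\leftarrow w+\gamma(v-w)$ and $\lambda\leftarrow\lambda e^{-\gamma/(8q)}$.
\end{enumerate}
Then minimize $f$ by conjugate gradients with preconditioner $\diag(e^w)$.
\end{quote}

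Step (1) is the sketching device of \citet{spielman}. The number of samples and the accuracy of the solves are specified in Appendix \ref{app:quadratic}.

\section{Conclusion}

A method with linear cost per step can match gradient descent under the best diagonal preconditioner, up to logarithmic factors. In high dimension no method can improve on the exponent of that rate, however much it computes, although the accelerated rate is attainable on quadratics. Dimension-free guarantees that combine a learned preconditioner with acceleration must therefore assume more than smoothness and strong convexity.

We have not optimized the exponent of the dimension in Theorem \ref{thm:lower} or the logarithmic factors in Theorem \ref{thm:quadratic}, and both are large. We leave open the complexity of deterministic algorithms, and the gradient complexity of non-quadratic objectives against diagonal-plus-rank-$k$ preconditioners.

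\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of the lower bound}
\label{app:lower}

Set
\[
m=\bigl\lfloor\sqrt{\kappa/1000}\bigr\rfloor,\qquad\mu=m^{-2},\qquad
T=m^2\Bigl\lfloor\frac12\log\frac1{2\eps}\Bigr\rfloor,\qquad P=C_0T/\eps,
\]
where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We have $m^2\leq T\leq P/C_0$ and $T\geq c\kappa\log(1/\eps)$. We choose $C$ in Theorem \ref{thm:lower} so that $n\geq P^{40}$. Vectors $y\in\real^{T+1}$ are indexed by $t=0,\dots,T$.

\paragraph{The embedding.}
For $j=0,\dots,T/m$, define the hat $b^j\in\real^{T+1}$ by $b^j_t=(1-|t-jm|/m)_+$. The hats sum to the all-ones vector and satisfy $m/2\leq\|b^j\|_1\leq m$. The support of each hat is an interval of fewer than $2m$ sites, and each site lies in at most two supports. Let
\[
\Sigma=\sum_j\frac{b^j(b^j)^\top}{\|b^j\|_1}.
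\]

\begin{lemma}\label{lem:rows}
There are a random vector $u\in\real^{T+1}$ and an event, called \emph{soft}, such that
\[
|u_t|\leq P,\qquad\E[u_t\mid u_0,\dots,u_{t-1}]=0,\qquad\E[uu^\top]=I,\qquad\E[uu^\top\mathbf 1_{\mathrm{soft}}]=\Sigma.
\]
\end{lemma}

\begin{proof}
Let $J=T/m+1$. Independently draw a uniform hat index $j$, a uniform sign $\sigma$ and a uniform $\xi\in(0,1)$. Put $Z_{-1}=0$ and
\[
B_t=\sum_{s\leq t}b^j_s,\qquad Z_t=\sigma B_t\,\mathbf 1\{\xi mB_t\leq1\},\qquad u_t=\sqrt{Jm}\,(Z_t-Z_{t-1}).
\]
Each $B_t$ is zero or lies in $[1/m,m]$, and $|u_t|\leq m\sqrt{2T}\leq P$.

Condition on $j$. Then $Z$ is a martingale. Indeed, at the first $t$ with $B_t>0$ the variable $Z_t$ is symmetric. From then on, a zero value stays zero, while a nonzero $Z_{t-1}$ is multiplied by $B_t/B_{t-1}$ with probability $B_{t-1}/B_t$ and drops to zero otherwise. Since $\E[Z_t^2\mid j]=B_t/m$ and martingale increments are orthogonal, $\E[uu^\top\mid j]=J\diag(b^j)$.

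Let soft be the event $Z_T\neq0$. Given $j$, it has probability $1/(m\|b^j\|_1)$, and on it $u=\sigma\sqrt{Jm}\,b^j$. Averaging over $j$ proves the lemma.
\end{proof}

Let the rows of $U\in\real^{n\times(T+1)}$ be independent copies of $u^\top/\sqrt{n(1+P^{-5})}$. Let $S\subseteq[n]$ be the set of soft rows, and let $U_S$ and $U_{S^c}$ be the corresponding submatrices. Each entry of $(1+P^{-5})U^\top U$ is an average of $n$ independent variables bounded by $P^2$, and the same holds with $U_S$ or $U_{S^c}$ in place of $U$. By Hoeffding's inequality, with probability at least $1-1/(2n)$ all these entries are within $P^{-6}$ of their means. On that event,
\begin{equation}\label{eqn:gram}
(1-2P^{-5})I\preceq U^\top U\preceq I,\qquad
U_S^\top U_S\preceq\Sigma+P^{-5}I,\qquad
U_{S^c}^\top U_{S^c}\preceq I-\Sigma+P^{-5}I.
\end{equation}
The hidden preconditioner is the diagonal matrix $D_0$ with entries $\mu$ on $S$ and $1$ on $S^c$.

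\paragraph{The partial chains.}
Define linear forms
\[
\ell_0(y)=\sqrt{m+1}\,y_0,\qquad\ell_t(y)=(m+1)y_t-my_{t-1}\quad(1\leq t\leq T),
\]
and let $L$ be the matrix with these rows, so that $\|L\|\leq3m$. Let $c_t=2-\mu$ for $t<T$ and $c_T=m+2-\mu$. For $-1\leq s\leq T$, define the symmetric matrix $A_s$ by
\[
y^\top A_sy=\|y\|^2+\sum_{t\leq s}\bigl(\ell_t(y)^2-c_ty_t^2\bigr).
\]
Thus $A_{-1}=I$. For $t\geq1$ we have $\ell_t(y)^2=m(m+1)(y_t-y_{t-1})^2+(m+1)y_t^2-my_{t-1}^2$. Summing gives, for $s\geq0$,
\begin{equation}\label{eqn:chain}
y^\top A_sy=m(m+1)\sum_{t=1}^s(y_t-y_{t-1})^2+\mu\sum_{t\leq s}y_t^2+my_s^2\,\mathbf 1\{s<T\}+\sum_{t>s}y_t^2.
\end{equation}
In particular, $A_s\succeq\mu I$. Put $Q_s=I-UU^\top+UA_sU^\top$.

\begin{lemma}\label{lem:sandwich}
If \eqref{eqn:gram} holds, then $D_0\preceq19\,Q_s$ for every $s$, and $UL^\top LU^\top\preceq42\,m^2D_0$.
\end{lemma}

\begin{proof}
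We first show that $I-\Sigma\preceq8A_s$. Since the hats sum to one,
\[
y^\top(I-\Sigma)y=\sum_j\min_{a\in\real}\sum_tb^j_t(y_t-a)^2.
\]
Let $e_j$ be the sum of $(y_t-y_{t-1})^2$ over those $t\leq s$ for which $t-1$ and $t$ both lie in the support of $b^j$. By Cauchy--Schwarz, $(y_t-y_{t'})^2\leq2me_j$ for all $t,t'\leq s$ in this support. There are three cases.
\begin{itemize}
\item If the support lies in $[0,s]$, take $a$ to be any value of $y$ on it. The $j$th term is at most $2m^2e_j$.
\item If the support lies in $(s,T]$, take $a=0$. The term is at most $\sum_{t>s}b^j_ty_t^2$.
\item Otherwise the support contains $s$, and $s<T$. Take $a=0$ and use $y_t^2\leq2y_s^2+4me_j$ for $t\leq s$. The term is at most $2my_s^2+4m^2e_j+\sum_{t>s}b^j_ty_t^2$.
\end{itemize}
Each site lies in at most two supports. Summing over $j$ and comparing with \eqref{eqn:chain} proves the claim.

Now let $x\in\real^n$ and $y=U^\top x$. Then $x^\top Q_sx=(\|x\|^2-\|y\|^2)+y^\top A_sy$. Because $\|U\|\leq1$, we have $\|x-Uy\|^2\leq\|x\|^2-\|y\|^2$. It follows that $\mu\|x\|^2\leq x^\top Q_sx$ and that
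\[
\|x_{S^c}\|^2\leq2\|x-Uy\|^2+2\|U_{S^c}y\|^2\leq2(\|x\|^2-\|y\|^2)+18\,y^\top A_sy\leq18\,x^\top Q_sx,
\]
where we used \eqref{eqn:gram} and $P^{-5}I\preceq A_s$. Adding the two bounds gives $D_0\preceq19Q_s$.

For the second statement, note that $\ell_t(b^j)=m(b^j_t-b^j_{t-1})+b^j_t$ for $t\geq1$. This lies in $[1,2]$ at the at most $m$ sites where the hat rises, lies in $[-1,0]$ at the at most $m$ sites where it falls, and vanishes elsewhere. The hat $b^0$ never rises but has $\ell_0(b^0)^2=m+1$, and $\ell_0$ vanishes on the other hats. So $\|Lb^j\|^2\leq5m$ for all $j$. The vectors $Lb^j$ with $j$ of the same parity have disjoint supports, whence $\|L\Sigma L^\top\|\leq2\cdot5m/(m/2)=20$. By \eqref{eqn:gram}, $\|LU_S^\top\|^2\leq21$. Therefore
\[
\|LU^\top x\|^2\leq42\|x_S\|^2+18m^2\|x_{S^c}\|^2\leq42m^2\,x^\top D_0x.\qedhere
\]
\end{proof}

\paragraph{The function.}
For $y\in\real^{T+1}$ and $r\geq0$, define
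\begin{align*}
N_t(y,r)&=\Bigl(\ell_t(y)^2+P^{-6}\sum_{s\geq t}(|y_s|-r)_+^2\Bigr)^{1/2},\\
h(y,r)&=\frac12\sum_{t=0}^T\bigl(N_t(y,r)-r\bigr)_+^2-\frac12\sum_{t=0}^Tc_t\bigl(|y_t|-(P^6+1)r\bigr)_+^2.
\end{align*}
The sum inside $N_t$ ensures that a negative term can be active only when all earlier positive terms are. With $r(x)=P^{-17}\sqrt{1+\|x\|^2}$, let
\begin{equation}\label{eqn:hard}
f_U(x)=\tfrac12\|x\|^2-(U^\top x)_0+h\bigl(U^\top x,r(x)\bigr).
\end{equation}
The threshold $r(x)$ grows with $\|x\|$, which lets us allow arbitrarily distant queries. We compare $f_U$ with the quadratic $F(x)=\frac12x^\top Q_Tx-(U^\top x)_0$.

\begin{lemma}\label{lem:function}
If \eqref{eqn:gram} holds, then $\frac1{20}D_0\preceq\nabla^2f_U\preceq50m^2D_0$, and $|f_U(x)-F(x)|=O(P^{-4})(1+\|x\|^2)$ for all $x$.
\end{lemma}

\begin{proof}
On $\{r>0\}$, the function $N_t^2$ is piecewise quadratic with a Lipschitz gradient, and $(N_t-r)_+^2$ vanishes near the zeros of $N_t$. So $\nabla h$ is locally Lipschitz there. Near almost every point, $N_t$ is the Euclidean norm of a linear function of $(y,r)$ whose operator norm is $O(m)$. Where $N_t>r$, the Hessian of $\frac12(N_t-r)^2$ in $(y,r)$ is
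\[
\nabla(N_t-r)\,\nabla(N_t-r)^\top+(N_t-r)\nabla^2N_t,
\]
which has norm $O(m^2)$. The Hessians of the negative terms have total norm $O(P^{12})\sum_tc_t$. Since $h$ is positively homogeneous of degree two, Euler's identity gives
\begin{equation}\label{eqn:crude}
\|\nabla^2h\|=O(P^{13}),\qquad\|\nabla h(y,r)\|=O(P^{13})(\|y\|+r).
\end{equation}

We need sharper bounds on the block $\nabla^2_{yy}h$. Identify $\ell_t$ with its coefficient vector and let $E_t=\nabla^2_{yy}(N_t^2/2)$. Then $\ell_t\ell_t^\top\preceq E_t\preceq\ell_t\ell_t^\top+P^{-6}I$. Where $N_t>r$,
\[
\nabla^2_{yy}\tfrac12(N_t-r)^2=\Bigl(1-\frac r{N_t}\Bigr)E_t+\frac r{N_t}\nabla_yN_t\,\nabla_yN_t^\top.
\]
This lies between $(1-r/N_t)E_t$ and $E_t$, because $\nabla_yN_t\nabla_yN_t^\top\preceq E_t$. Let $s$ be the largest index with $|y_s|>(P^6+1)r$, or $s=-1$ if there is none. For every $t\leq s$ we have $N_t>P^3r$. The negative terms with $t>s$ have zero Hessian, and the positive terms with $t>s$ have positive semidefinite Hessians. Hence, almost everywhere,
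\begin{equation}\label{eqn:hyy}
A_s-I-9m^2P^{-3}I\preceq\nabla^2_{yy}h\preceq L^\top L+P^{-5}I.
\end{equation}

The map $x\mapsto(U^\top x,r(x))$ is a submersion outside the column space of $U$, so preimages of null sets are null. Also $\|\nabla r\|\leq P^{-17}$ and $\|\nabla^2r\|\leq P^{-17}/\sqrt{1+\|x\|^2}$. The chain rule and \eqref{eqn:crude} give, for almost every $x$,
\[
\bigl\|\nabla^2f_U-I-U(\nabla^2_{yy}h)U^\top\bigr\|=O(P^{-4}).
\]
Combining this with \eqref{eqn:hyy}, Lemma \ref{lem:sandwich} and $D_0\succeq\mu I\succeq P^{-1}I$, we obtain
\[
\tfrac1{20}D_0\preceq Q_s-O(P^{-2})I\preceq\nabla^2f_U\preceq2I+UL^\top LU^\top\preceq50m^2D_0.
\]

Finally, $h(y,0)=\frac12y^\top(A_T-I)y+O(P^{-5})\|y\|^2$. By \eqref{eqn:crude}, $|h(y,r)-h(y,0)|=O(P^{13})\,r(\|y\|+r)$. Substituting $y=U^\top x$ and $r=r(x)$ gives the bound on $|f_U-F|$.
\end{proof}

It follows that $20m^2f_U$ satisfies \eqref{eqn:class} with $D=m^2D_0$, condition number $1000m^2\leq\kappa$, and $I\preceq D\preceq\kappa I$. We next show that a solution must reach the last site.

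\begin{lemma}\label{lem:gap}
If \eqref{eqn:gram} holds and $|(U^\top\hat x)_T|\leq r(\hat x)$, then $\hat x$ is not an $\eps$-solution for $f_U$.
\end{lemma}

\begin{proof}
By \eqref{eqn:chain}, $A:=A_T$ is $m(m+1)$ times the Laplacian of a path, plus $\mu I$. Let $y^*$ be column $0$ of $A^{-1}$, and let $G=y^*_0$. By symmetry $G=(A^{-1})_{TT}$ as well. Moreover $G\geq1/\|A\|\geq1/(9m^2)$ and $\|y^*\|\leq m^2$. The equations $(Ay^*)_t=0$ for $1\leq t\leq T$ show that $y^*_t$ is proportional to $\cosh(\theta(T+\frac12-t))$, where $2m(m+1)(\cosh\theta-1)=\mu$. Thus $0<\theta\leq m^{-2}$ and
\[
G\geq y_T^*\geq e^{-\theta T}G\geq\sqrt{2\eps}\,G.
\]
For any $x$ and $y=U^\top x$, Cauchy--Schwarz gives
\begin{equation}\label{eqn:gap}
F(x)=\frac{\|x\|^2-\|y\|^2}2+\frac{\|y-y^*\|_A^2}2-\frac G2\geq\frac{(y_T-y_T^*)^2}{2G}-\frac G2.
\end{equation}

Put $\zeta=m^4P^{-4}$. Since $m^6/\eps\leq P^3$, we have $\zeta=O(\eps G/P)$. Note that $f_U(0)=0$ and $F(x)\geq\frac\mu2\|x\|^2-\|x\|$. By Lemma \ref{lem:function}, every $x$ with $f_U(x)\leq0$ has $\|x\|=O(m^2)$, and so $|f_U(x)-F(x)|=O(\zeta)$ at such points. The point $x^*=U(U^\top U)^{-1}y^*$ also has norm $O(m^2)$, and $F(x^*)=-G/2+O(\zeta)$ by \eqref{eqn:gram}. Together with \eqref{eqn:gap}, this shows that $\min f_U=-G/2+O(\zeta)$.

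If $f_U(\hat x)>0$, there is nothing to prove. Otherwise $r(\hat x)=O(\zeta)$, and \eqref{eqn:gap} yields
\[
f_U(\hat x)-\min f_U\geq\eps G-O(\zeta)>\eps\bigl(f_U(0)-\min f_U\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $U^{(l)}$ be $U$ with all columns of index greater than $l$ set to zero. We claim that
\begin{equation}\label{eqn:small}
|(U^\top x)_s|<\frac{r(x)}{3m}\quad\text{for all }s\geq l
\end{equation}
implies that $f_U=f_{U^{(l)}}$ near $x$. The condition is open, so it suffices to check equality at $x$. For both matrices, $(|y_s|-r)_+=0$ for $s\geq l$. For $t>l$ we also have $N_t=|\ell_t(y)|<r$, so the terms of $h$ with $t>l$ vanish. The remaining terms involve only $y_0,\dots,y_l$ and $r(x)$. This proves the claim.

Fix the internal randomness of an algorithm that makes queries $x_0,\dots,x_{T-1}$ and outputs $x_T$. Consider the simulated run in which query $x_l$ is answered using $20m^2f_{U^{(l)}}$. In this run, $x_l$ is a function of columns $0,\dots,l-1$ of $U$. Conditionally on these columns, the rows are still independent. By Lemma \ref{lem:rows}, each $U_{is}$ with $s\geq l$ has conditional mean zero and magnitude at most $P/\sqrt n$. Hoeffding's inequality gives
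\[
\Pr\Bigl[|(U^\top x_l)_s|\geq\frac{r(x_l)}{3m}\Bigr]\leq2\exp\Bigl(-\frac{nP^{-34}}{18m^2P^2}\Bigr)\leq2\exp(-nP^{-37}).
\]
Since $n\geq P^{40}$, a union bound shows that with probability at least $1-1/(2n)$, every $x_l$ with $0\leq l\leq T$ satisfies \eqref{eqn:small}. In that case locality and induction show that the simulated run is the true run on $20m^2f_U$. If \eqref{eqn:gram} also holds, Lemma \ref{lem:gap} shows that $x_T$ is not an $\eps$-solution.

Nature plays $20m^2f_U$ when \eqref{eqn:gram} holds and $\frac12\|x\|^2$ otherwise. This distribution is supported on $\F(n,\kappa,\kappa)$, and the algorithm succeeds with probability at most $1/n$.
\end{proof}

\subsection{Proof of the upper bounds}
\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:probe}]
Suppose that $D\preceq\diag(p)$ at the start of a repetition. The Jacobian $H(z)$ of $g$ then satisfies $0\preceq H\preceq\kappa I$ almost everywhere, and
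\[
a_i:=\E H_{ii}(z)\in[D_{ii}/p_i,\ \kappa D_{ii}/p_i].
\]
Fix $i$ and let $\psi=g_i-\E g_i$. Gaussian integration by parts gives $\E Y_i=\E z_i\psi=a_i$. Since $\|\nabla\psi\|^2=(H^2)_{ii}\leq\kappa H_{ii}$, the Gaussian Poincar\'e inequality gives $\E\psi^2\leq\E\|\nabla\psi\|^2\leq\kappa a_i$. Integrating by parts again,
\[
\E z_i^2\psi^2=\E\psi^2+2\E z_i\psi\,\partial_i\psi\leq\E\psi^2+\tfrac12\E z_i^2\psi^2+2\E(\partial_i\psi)^2,
\]
so $\E z_i^2\psi^2\leq6\kappa a_i$. Hence $\E Y_i^2=\E z_i^2\psi^2+\E\psi^2\leq7\kappa a_i$.

Let $\bar Y_i$ be an average of $N\geq224\kappa$ samples. If $a_i\geq1/2$, Chebyshev's inequality gives $\Pr[\bar Y_i\leq1/4]\leq28\kappa/(Na_i)\leq1/4$. If $a_i\leq1/8$, it gives $\Pr[\bar Y_i>1/4]\leq448\kappa a_i/N\leq1/4$. In either case, by Hoeffding's inequality, the majority vote errs with probability at most $\rho/(nR)$.

Suppose that no vote errs. Then $p_i$ is halved only if $a_i<1/2$, in which case $D_{ii}<p_i/2$. It is always halved if $p_i>8\kappa D_{ii}$. By induction, after $j$ repetitions,
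\[
D_{ii}\leq p_i\leq\max\{8\kappa D_{ii},\,2^{-j}\Lambda\}.
\]
Taking $j=R$ and using $D_{ii}\geq1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
On the event of Lemma \ref{lem:probe}, the matrix $M=\kappa\diag(p)$ satisfies $M/(9\kappa^2)\preceq D\preceq\nabla^2f\preceq M$. By Theorem \ref{thm:nesterov}, $\lceil3\kappa\log(2/\eps)\rceil$ further gradients suffice. The first phase uses two gradients per sample, which gives the stated count. Besides $p$ and the current sample, it stores one running average and one vote counter per coordinate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classes}]
The oracle is local and the class contains $\F(n,\kappa,\kappa)$, so Theorem \ref{thm:lower} gives the lower bound. For the upper bound, query a Gaussian point. Almost surely the Hessian $H$ exists there and $M\preceq H\preceq\kappa M$. Then $H/\kappa\preceq\nabla^2f\preceq\kappa H$, and Theorem \ref{thm:nesterov} applies with preconditioner $\kappa H$ and $Q=\kappa^2$.
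\end{proof}

\subsection{Proof of the result for quadratics}
\label{app:quadratic}

We use the notation of Section \ref{sec:quadratic}. Define
\[
\phi(u)=\int_{-\infty}^ug_+(e^s)\,ds+\int_u^\infty g_-(e^s)\,ds,\qquad\Phi_\lambda(w)=\tr\phi(\log B).
\]
The logarithmic derivative of $g_+(e^u)$ is $2q\kappa/(e^u+\kappa)\in[0,2q]$, and that of $g_-(e^u)$ is $-2q$. Consequently,
\begin{equation}\label{eqn:phi}
|\phi'(u)|\leq g_+(e^u)+g_-(e^u)\leq2q\,\phi(u),\qquad0\leq\phi''(u)\leq4q^2\phi(u).
\end{equation}

\begin{lemma}\label{lem:potential}
The function $\Phi_\lambda$ is convex, its gradient is the diagonal of $g_-(B)-g_+(B)$, and $d^\top\nabla^2\Phi_\lambda(w)\,d\leq10q^2\|d\|_\infty^2\,\Phi_\lambda(w)$ for all $d\in\real^n$.
\end{lemma}

\begin{proof}
Let $V=\diag(d)$. In direction $d$, the derivative of $B$ is $-(VB+BV)/2$, so that of $\Phi_\lambda$ is $-\tr(V\phi'(\log B))$. This gives the gradient. Write $V$ in an orthonormal eigenbasis of $B$, with eigenvalues $e^{u_i}$. The divided-difference formula for the derivative of a matrix function \citep[Theorem V.3.3]{bhatia} gives
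\[
d^\top\nabla^2\Phi_\lambda\,d=\sum_{i,j}V_{ij}^2\,\frac{\phi'(u_i)-\phi'(u_j)}{e^{u_i}-e^{u_j}}\cdot\frac{e^{u_i}+e^{u_j}}2,
\]
where the coefficient of $V_{ij}^2$ is read as $\phi''(u_i)$ if $u_i=u_j$. All coefficients are nonnegative. For $a>0$ we have $\frac12\coth\frac a2\leq\frac1a+\frac12$. By \eqref{eqn:phi} and the convexity of $\phi$, each coefficient is therefore at most $(4q^2+q)(\phi(u_i)+\phi(u_j))$. Finally, $\sum_jV_{ij}^2\leq\|d\|_\infty^2$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
Let $K=1+kR$, and note that $K\leq2^q$ and $q\geq2$. We show that $\Phi_\lambda(w)\leq8K$ throughout the algorithm.

\paragraph{A comparator.}
For $u\leq\log\kappa$, the logarithmic derivative of $g_+(e^u)$ is at least $q$. Hence on $[0,\log\kappa]$ we have $\phi\leq4^{-q}(\frac1q+\frac1{2q})\leq\frac1n$. Since $g_+\leq1$, on $[0,R]$ we have $\phi\leq\frac1n+R$. For $0<\lambda\leq\Lambda$, put $w^\lambda_i=\log(D_{ii}+\lambda)\in[0,R]$. Because
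\[
D+\lambda I\preceq A+\lambda I\preceq\kappa(D+\lambda I)+\kappa WW^\top,
\]
the eigenvalues of $B$ at $w^\lambda$ lie in $[1,2\Lambda]$, and at most $k$ of them exceed $\kappa$. Thus $\Phi_\lambda(w^\lambda)\leq K$. At the start of the algorithm the spectrum of $B$ lies in $[1,2]$, so the invariant holds.

\paragraph{One step.}
Suppose that $\Phi:=\Phi_\lambda(w)\leq8K$ and that step (1) estimates $\nabla\Phi_\lambda(w)$ with $\ell_1$ error at most $K/R$. The vector $v$ minimizes the estimated linear function over $[0,R]^n$. By convexity,
\[
\langle\nabla\Phi_\lambda(w),v-w\rangle\leq\langle\nabla\Phi_\lambda(w),w^\lambda-w\rangle+K\leq2K-\Phi.
\]
Along the step, each eigenvalue of $\log B$ moves by at most $\gamma R$, so by \eqref{eqn:phi} the potential stays below $2\Phi$. Lemma \ref{lem:potential} gives
\[
\Phi_\lambda\bigl(w+\gamma(v-w)\bigr)\leq\Phi+\gamma(2K-\Phi)+10q^2R^2\gamma^2\Phi=\Bigl(1-\frac\gamma2\Bigr)\Phi+2\gamma K\leq8K\Bigl(1-\frac\gamma4\Bigr).
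\]
The update of $\lambda$ moves each eigenvalue of $\log B$ by at most $\gamma/(8q)$. It therefore multiplies the potential by at most $e^{\gamma/4}$, and the invariant is preserved. The loop ends after $O(qR/\gamma)=O(q^6)$ steps.

\paragraph{The cost of a linear solve.}
Under the invariant, every eigenvalue $x$ of $B$ satisfies $(2x)^{-2q}\leq16qK\leq4^{2q}$, so $x\geq1/8$. Also $g_+(x)\geq1/e$ for $x\geq2q\kappa$, so $\phi(\log x)\geq1/e$ for $x\geq6q\kappa$. Hence at most $8eK$ eigenvalues exceed $6q\kappa$.

Conjugate gradients minimizes the error in the $B$-norm over residual polynomials of a given degree. Take the scaled Chebyshev polynomial for $[1/8,6q\kappa]$ and multiply it by $1-x/x_j$ for each larger eigenvalue $x_j$. These factors lie in $[0,1]$ on the interval. It follows that
\begin{equation}\label{eqn:cg}
O\bigl(K+\sqrt{q\kappa}\log(2/\beta)\bigr)
\end{equation}
products with $A$ give relative error $\beta$ in the $B$-norm. The relative Euclidean error is then at most $4\sqrt\Lambda\,\beta$. The same bounds hold for $B+\kappa I$.

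\paragraph{The cost of step (1).}
With exact solves, the vectors in step (1) are $g_\mp(B)^{1/2}z$, whose $i$th entries are centered Gaussians with variances $g_\mp(B)_{ii}$. Use $O(q^4\log(nq/\rho))$ samples per step. By chi-squared concentration and a union bound, with probability at least $1-\rho$, in every step all $2n$ exact averages have relative error at most $1/(32qR)$ and all samples have $\|z\|\leq\mathrm{poly}(nq/\rho)$. By \eqref{eqn:phi}, the $2n$ variances sum to at most $16qK$. So the sampling error is at most $K/(2R)$ in $\ell_1$.

Each vector is obtained by $q$ applications of an operator of norm at most $4$. Inexact solves perturb it by at most $2^{O(q)}\beta\|z\|$. Taking $\log(1/\beta)$ to be a sufficiently large multiple of $\log(n\Lambda/\rho)$ makes the resulting $\ell_1$ error at most $1/(2R)$. The total error is at most $K/R$, as required. By \eqref{eqn:cg}, the whole loop uses $(k+\sqrt\kappa)\,\mathrm{polylog}(n\Lambda/\rho)$ products.

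\paragraph{The final solve.}
On exit $\lambda\leq1$, so $\frac12(A+\lambda I)\preceq A\preceq A+\lambda I$. The preconditioned matrix therefore has all its eigenvalues at least $1/16$, and at most $8eK$ of them exceed $6q\kappa$. Since $f(x)-\min f=\frac12\|x-A^{-1}b\|_A^2$, the argument for \eqref{eqn:cg} with $\beta=\sqrt\eps$ gives an $\eps$-solution within the stated number of queries. All computations use a constant number of vectors in $\real^n$ and $O(n)$ operations per product.
\end{proof}

\end{document}
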